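\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\UGW}{\mathrm{UGW}}
\newcommand{\CGW}{\mathrm{CGW}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Yy}{\mathcal{Y}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Unbalanced and Conic Gromov-Wasserstein:\\ Sharp Reverse Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric measure spaces of unequal mass can be compared with two functionals due to S\'ejourn\'e, Vialard and Peyr\'e. The conic cost $\CGW$ is a power of a distance, and the divergence $\UGW$ is easier to compute. They proved that $\CGW\le\UGW$ and left the size of the gap open. We bound $\UGW(\Xx,\Yy)$ in terms of $\CGW(\Xx,\Yy)$ at every space $\Xx$, uniformly in $\Yy$, with no compactness, moment or doubling assumption. For the Hellinger-Kantorovich cost, we determine the optimal modulus and the optimal linear constant at each $\Xx$, up to universal factors. For power costs, which cover the Gaussian-Hellinger and partial transport settings, we prove a bound in terms of the masses of balls. It is attained up to constants, at every space and every scale, after changing the metric by a factor of at most two. We show that this change cannot be avoided. It follows that the two functionals have the same convergent sequences, and we obtain the optimal H\"older exponents under moment or covering conditions. For power costs, the functionals are equivalent at a Gaussian measure but not at a stretched exponential one.
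\end{abstract}

\section{Introduction}

When a computable loss is used in place of a distance, one needs to know how far apart the two can be. This paper studies that question for the unbalanced Gromov-Wasserstein problem.

\paragraph{Metric measure spaces.}
An mm-space $\Xx=(X,d_X,\mu)$ is a complete separable metric space with a finite nonzero Borel measure. We always replace $X$ by the support of $\mu$, and we write $B(x,t)$ for open balls. The Gromov-Wasserstein distance \cite{Mem,Stu} compares two spaces $\Xx$ and $\Yy=(Y,d_Y,\nu)$ of mass one. It minimizes, over couplings of $\mu$ and $\nu$, an average of the distortion
\[
\Gamma=|d_X(x,x')-d_Y(y,y')|
\]
of two matched pairs $(x,y)$ and $(x',y')$.

\paragraph{Unbalanced formulations.}
S\'ejourn\'e, Vialard and Peyr\'e \cite{SVP} removed the mass constraint in two ways, following the theory of unbalanced optimal transport \cite{LMS,CPSV}. The divergence $\UGW$ penalizes the marginals of a plan by tensorized Csisz\'ar divergences. The cost $\CGW$ lifts the problem to cones. Their main result \cite[Theorem 1]{SVP} says that $\CGW$ is definite, that a root of it is a distance whenever the underlying cone cost is one, and that
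\begin{equation}\label{eq-svp}
\CGW(\Xx,\Yy)\le\UGW(\Xx,\Yy).
\end{equation}
In linear unbalanced transport the corresponding inequality is an equality \cite{LMS}. For the quadratic problem, the experiments of \cite[Section 4]{SVP} show a gap and suggest that the functionals are locally equivalent. The analysis of the gap is left open there.

\paragraph{Measuring the gap.}
Both functionals are $2$-homogeneous in $(\mu,\nu)$. We therefore assume throughout that $\mu(X)=1$, while the mass of $\nu$ is arbitrary. We study the optimal constant and the optimal modulus at $\Xx$:
\begin{align*}
K(\Xx)&=\inf\{K:\ \UGW(\Xx,\Yy)\le K\,\CGW(\Xx,\Yy)\text{ for all }\Yy\}\in[1,\infty],\\
\omega_\Xx(\eps)&=\sup\{\UGW(\Xx,\Yy):\ \CGW(\Xx,\Yy)\le\eps\}.
\end{align*}
The gap arises because $\CGW$ charges a bounded price for each distorted \emph{pair}. In contrast, $\UGW$ must either pay the full distortion or discard \emph{points}. A reverse inequality thus says that a small set of bad pairs can be made harmless by removing a small set of points.

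\paragraph{Related works and contributions.}
De Ponti and Mondino \cite[Section 5]{DPM} bound $\CGW$ from above by their Sturm-Entropy-Transport distance. Oliver, Hartman and Needham \cite{OHN} reformulate $\CGW$ with semi-couplings, extend it to networks, and prove comparison and robustness estimates. Bai et al.\ \cite{Bai} study $\UGW$ with total variation penalties. We know of no published converse to \eqref{eq-svp}.

We prove such a converse for all three settings of \cite{SVP}. Theorem~\ref{thm-hk} computes $\omega_\Xx$ and $K(\Xx)$ up to constants, at every $\Xx$, for the Hellinger-Kantorovich cost. Theorem~\ref{thm-pow} gives the reverse inequality for power costs and shows that it is optimal among bounds that are stable under bi-Lipschitz changes of the metric. Section~\ref{sec-ex} gives consequences and examples. In particular, the local equivalence suggested in \cite{SVP} holds at every compact space but fails at some measures on the real line. Proofs are in the appendices.

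Several ingredients come from earlier work. Masses of small balls were used to pass from averaged to uniform control by Greven, Pfaffelhuber and Winter \cite{GPW} and by M\'emoli \cite{Mem}; a related ball estimate appears in \cite{Prof}. The radius $R_\eta$ below is the one underlying the distance to a measure \cite{CCM}. Our lower bounds use the standard discrepancy property of random graphs, see \cite{CGW}. The additions made here are the invariants $v$ and $W_\Xx$, the iteration over mass levels in Lemma~\ref{lem-levels}, and the extremal spaces that match the upper bounds.

\section{Reverse inequalities}

\subsection{The two formulations}

Let $\phi:[0,\infty)\to[0,\infty)$ be convex and continuous. We assume that for some $k\ge1$ and $c_0,C_0>0$,
\begin{equation}\label{eq-phi}
c_0|t-1|^k\le\phi(t)\le C_0|t-1|^k\qquad(0\le t\le4).
\end{equation}
This covers the Kullback-Leibler entropy (KL) $t\log t-t+1$, the total variation (TV) $|t-1|$, and all power entropies of positive exponent. The cost $\lambda$ is either
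\[
\lambda(t)=-\log\cos^2(t\wedge\tfrac\pi2)\quad\text{(HK cost)}
\qquad\text{or}\qquad
\lambda(t)=t^q,\ q\ge1\quad\text{(power cost)}.
\]
The settings of \cite{SVP} are Hellinger-Kantorovich (KL, HK cost), Gaussian-Hellinger (KL, $t^2$) and partial transport (TV, $t^q$). The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $\phi$ and $\lambda$, and on any subscript shown.

Put $\hat\phi(a,b)=b\,\phi(a/b)$ and $\hat\phi(a,0)=a\lim_{t\to\infty}\phi(t)/t$, with $0\cdot\infty=0$. For measures with densities $f,g$ with respect to a measure $m$, the Csisz\'ar divergence is $\D_\phi(fm|gm)=\int\hat\phi(f,g)\dd m$. The cone cost is built from
\[
H_c(a,b)=\inf_{\theta\ge0}\ \theta c+\hat\phi(\theta,a)+\hat\phi(\theta,b).
\]

\begin{definition}[\cite{SVP}]
$\UGW(\Xx,\Yy)$ is the infimum, over finite positive measures $\gamma$ on $X\times Y$ with marginals $\gamma_1,\gamma_2$, of
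\[
\Ll(\gamma)=\iint\lambda(\Gamma)\dd\gamma\dd\gamma
+\D_\phi(\gamma_1\otimes\gamma_1|\mu\otimes\mu)+\D_\phi(\gamma_2\otimes\gamma_2|\nu\otimes\nu).
\]
Let $\Omega=X\times\RR_+\times Y\times\RR_+$, with points $z=(x,r,y,s)$. A conic plan is a finite positive measure $\alpha$ on $\Omega$ such that $r\alpha$ has $X$-marginal $\mu$ and $s\alpha$ has $Y$-marginal $\nu$. $\CGW(\Xx,\Yy)$ is the infimum over conic plans of
\[
\Hh(\alpha)=\iint H_{\lambda(\Gamma)}(rr',ss')\dd\alpha(z)\dd\alpha(z').
\]
\end{definition}

The radial exponent of \cite{SVP} is absorbed here in $r$ and $s$, and we do not collapse $\{r=0\}$ or $\{s=0\}$ to an apex. In the three settings above, $H_c(0,b)$ does not depend on $c$, so this changes nothing. The proof of \eqref{eq-svp} in \cite{SVP} applies to this definition for every $\phi$.

The next lemma removes the entropy from the problem. It is proved in Appendix~\ref{app-pre}.

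\begin{lemma}[Reduction to point removal]\label{lem-red}
Let $\alpha$ be a conic plan, $\eps=\Hh(\alpha)$ and $P=r\alpha$. Then $P$ is a probability measure with $X$-marginal $\mu$, and for every Borel set $S\subset\Omega$,
\begin{gather}
\iint(\lambda(\Gamma)\wedge1)\dd P\dd P\lesssim\eps,\label{eq-trunc}\\
\UGW(\Xx,\Yy)\lesssim\eps+P(S^c)+\iint_{S\times S}\lambda(\Gamma)\dd P\dd P.\label{eq-remove}
\end{gather}
Conversely, if $\nu(Y)=1$, every coupling $\gamma$ of $\mu$ and $\nu$ satisfies
\begin{equation}\label{eq-coupling}
\CGW(\Xx,\Yy)\lesssim\iint(\lambda(\Gamma)\wedge1)\dd\gamma\dd\gamma.
\end{equation}
\end{lemma}

For a power cost and two spaces of diameter at most $D$, the choice $S=\Omega$ gives $\UGW\lesssim(1+D^q)\CGW$. The results below assume nothing about $\Yy$.

\subsection{The Hellinger-Kantorovich cost}

For this cost the gap is governed by the continuous function $v:X\to(0,1)$ given by
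\[
v(x)=\int_X\Big(\frac\pi4-d_X(x,x')\Big)_+^2\dd\mu(x').
\]

\begin{theorem}\label{thm-hk}
Let $\lambda$ be the HK cost and let $\Xx$ be any mm-space of mass one.
\begin{enumerate}
\item[(i)] For every $\Yy$ and every $\eta\in(0,1]$,
\[
\UGW(\Xx,\Yy)\lesssim\frac{\CGW(\Xx,\Yy)}{\eta}+\mu\{v<\eta\}.
\]
\item[(ii)] This bound is optimal at $\Xx$: for every $\eps\in(0,1]$,
\[
\omega_\Xx(\eps)\asymp\inf_{0<\eta\le1}\Big(\frac\eps\eta+\mu\{v<\eta\}\Big).
\]
\item[(iii)] $K(\Xx)\asymp1/\inf_X v$. In particular, $K(\Xx)<\infty$ if and only if $\inf_x\mu(B(x,t))>0$ for some $t<\pi/4$.
\end{enumerate}
\end{theorem}

\subsection{Power costs}

Now all scales contribute. For $\ell\ge2$ and $\eta\in[0,1)$, set
\[
R_\eta(x)=\max\{t\ge0:\ \mu(B(x,t))\le\eta\},\qquad
A_{\ell,\eta}=\{x:\ \mu(B(x,\ell))\le\eta\}=\{R_\eta\ge\ell\}.
\]
The function $R_\eta$ is finite, $1$-Lipschitz and nondecreasing in $\eta$, and $R_0=0$.

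\begin{definition}[Critical levels]
A level $\eta\in(0,\ell^{-q}]$ is critical at scale $\ell$ if $\mu(A_{\ell,\eta})>\eta/2$. The defect of $\Xx$ at scale $\ell$ is
\[
W_\Xx(\ell)=\sup_{\eta\text{ critical}}\ \int_{A_{\ell,\eta}}\min\Big\{1,\int_{A_{\ell,\eta}}\big(R_\eta(x)\wedge R_\eta(x')\big)^q\dd\mu(x')\Big\}\dd\mu(x),
\]
with $\sup\emptyset=0$. The critical scale $\ell_\Xx\in[2,\infty]$ is the infimum of the scales $\ell\ge2$ that have no critical level.
\end{definition}

A level that is critical at one scale is critical at all smaller scales. Hence $W_\Xx(\ell)>0$ for $2\le\ell<\ell_\Xx$, and $W_\Xx(\ell)=0$ for $\ell>\ell_\Xx$. By dominated convergence,
\begin{equation}\label{eq-W0}
W_\Xx(\ell)\le\mu\{x:\ \mu(B(x,\ell))\le\ell^{-q}\}\longrightarrow0\qquad(\ell\to\infty).
\end{equation}
A \emph{deformation} of $\Xx$ is a space $\Xx'=(X,d',\mu)$, where $d'$ is a metric with $d_X\le d'\le2d_X$. The space $\Xx$ is one of its own deformations.

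\begin{theorem}\label{thm-pow}
Let $\lambda(t)=t^q$ and let $\Xx$ be any mm-space of mass one.
\begin{enumerate}
\item[(i)] For every $\ell\ge2$, every deformation $\Xx'$ of $\Xx$ and every $\Yy$,
\[
\UGW(\Xx',\Yy)\lesssim\ell^q\,\CGW(\Xx',\Yy)+W_\Xx(\ell).
\]
\item[(ii)] For every $\ell\ge2$ there are a deformation $\Xx'$ and a space $\Yy$ of mass one with
\[
\UGW(\Xx',\Yy)\gtrsim W_\Xx(\ell)\gtrsim\ell^q\,\CGW(\Xx',\Yy).
\]
\item[(iii)] $\sup_{\Xx'}K(\Xx')\asymp\ell_\Xx^q$, the supremum being over all deformations of $\Xx$.
\item[(iv)] For all $x\in X$ and $t>0$,
\[
K(\Xx)\gtrsim\frac{\min\{1,\,t^q\mu(B(x,t))\}}{\mu(B(x,3t))}.
\]
In particular, if $\mu(B(x,3t))\le\Lambda\mu(B(x,t))$ for all $x$ and all $t\ge2$, then $\Lambda^{-1}\ell_\Xx^q\lesssim K(\Xx)\lesssim\ell_\Xx^q$.
\end{enumerate}
\end{theorem}

The deformation in (ii) and (iii) is necessary, because $K$ is not stable under bi-Lipschitz changes of the metric.

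\begin{proposition}\label{prop-def}
For every power cost there are finite spaces $\Xx_n$ with $K(\Xx_n)\lesssim1$ and $\ell_{\Xx_n}\to\infty$.
\end{proposition}

\section{Consequences and examples}\label{sec-ex}

The statements of this section are proved in Appendix~\ref{app-ex}. The first one gives bounds that are uniform over classes of spaces $\Xx$. As before, $\Yy$ is arbitrary.

\begin{corollary}[Convergence and H\"older bounds]\label{cor-holder}\leavevmode
\begin{enumerate}
\item[(i)] For both types of cost, $\CGW(\Xx,\Yy_n)\to0$ if and only if $\UGW(\Xx,\Yy_n)\to0$. If $X$ is compact, then $K(\Xx)<\infty$.
\item[(ii)] For both types of cost, if $X$ is covered by $n$ balls of radius $1/4$, then
\[
\UGW\lesssim\CGW+\sqrt{n\,\CGW}.
\]
For each $n\ge2$ there are pairs with $|X|=n$, with $\CGW>0$ arbitrarily small, and with $\UGW\gtrsim\sqrt{n\,\CGW}$. There are also finite spaces of mass one with $\CGW(\Xx_n,\Yy_n)\to0$ and $\UGW(\Xx_n,\Yy_n)\gtrsim1$.
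\item[(iii)] Let $\lambda(t)=t^q$ and $p>0$. If $\int d_X(x_0,x)^p\dd\mu(x)\le1$ for some $x_0\in X$, then
\[
\UGW\lesssim_p\CGW+\CGW^{\vartheta},\qquad\vartheta=\max\Big\{\frac p{p+q},\ 1-\frac q{2p}\Big\}.
\]
The exponent $\vartheta$ cannot be increased.
\end{enumerate}
\end{corollary}

By (ii), no single modulus serves all spaces. By (iii), in the Gaussian-Hellinger setting a second moment bound on one of the two spaces gives the exponent $1/2$, with no dependence on dimension.

\begin{corollary}[Euclidean examples]\label{cor-eucl}\leavevmode
\begin{enumerate}
\item[(i)] Let $\Xx$ be the cube $[0,D]^n$, $D\ge1$, with the uniform probability measure. Then $K(\Xx)\asymp_nD^n$ for the HK cost, and $K(\Xx)\asymp_nD^{nq/(n+q)}$ for the cost $t^q$.
\item[(ii)] For the HK cost and a probability measure on $\RR^n$, $K(\Xx)<\infty$ if and only if the support is bounded.
\item[(iii)] For a power cost and the probability density proportional to $e^{-|x|^a}$ on $\RR^n$, one has $K(\Xx)<\infty$ if $a>1$, and $K(\Xx)=\infty$ if $0<a<1$.
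\end{enumerate}
\end{corollary}

Both theorems give $\UGW\lesssim\CGW+1$. So when $K(\Xx)=\infty$, the ratio $\UGW/\CGW$ is unbounded in every neighbourhood of $\Xx$, and the failure of equivalence is local.

\section{Conclusion and perspectives}

The inequality $\CGW\le\UGW$ can be reversed at every mm-space, with a loss controlled by the masses of balls in that space. For the Hellinger-Kantorovich cost the loss is now known up to constants.

For power costs the answer is less complete. We have determined the affine bounds that are stable under deformation, and the linear constant for doubling measures. Proposition~\ref{prop-def} shows that a formula for $K(\Xx)$ at a general space must involve finer geometry, and we do not have one. Our extremal spaces $\Yy$ are general metric spaces, so better bounds may hold when both spaces are Euclidean.

\appendix

\section{Preliminary results}\label{app-pre}

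From now on we write $d=d_X$.

\subsection{Entropy estimates}

Let $J(a,b)=|a-b|^k/(a+b)^{k-1}$, with $J(0,0)=0$. This function is convex and $1$-homogeneous on $\RR_+^2$, so $J(\int f,\int g)\le\int J(f,g)$. If one of $a,b$ is at least $3/2$ times the other, then $J(a,b)\ge5^{-k}(a+b)$.

\begin{lemma}\label{lem-H}
For $a,b\ge0$ and $c\in[0,\infty]$,
\[
H_c(a,b)\gtrsim(a+b)(c\wedge1)+J(a,b)\qquad\text{and}\qquad\hat\phi(a,b)\gtrsim J(a,b).
\]
If $a\le4b$, then also $\hat\phi(a,b)\lesssim J(a,b)$.
\end{lemma}

\begin{proof}
For the first bound we may assume $a\ge b$ and $a>0$. If $\theta\le a/2$, then $\hat\phi(\theta,a)\ge a\phi(1/2)$. Otherwise $\theta c\ge ac/2$. Hence $H_c(a,b)\gtrsim a(c\wedge1)$.

Next put $\delta=(a-b)/2$. If $\theta\le a-\delta$, then $\hat\phi(\theta,a)\ge a\phi(1-\delta/a)$. Otherwise $\theta>b+\delta$, and $\hat\phi(\theta,b)\ge\hat\phi(b+\delta,b)\ge a\phi(1+\delta/a)$, because $\phi(1+u)/u$ is nondecreasing. By \eqref{eq-phi}, $H_c(a,b)\gtrsim J(a,b)$.

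Taking $\theta=a$ gives $\hat\phi(a,b)\ge H_0(a,b)$ for all $a,b$, which proves the second bound. The last one follows from \eqref{eq-phi}.
\end{proof}

\begin{lemma}\label{lem-tensor}
Let $r,s\ge0$ be integrable for a finite measure $\alpha$, with $\int r\dd\alpha=1$ and $\int s\dd\alpha=b$. Put $E=\iint J(rr',ss')\dd\alpha\dd\alpha$ and $T=\{r/2\le s\le2r\}$. Then
\[
(1+b)\int_{T^c}(r+s)\dd\alpha\lesssim E\qquad\text{and}\qquad b\lesssim1+E.
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $E\ge\int J(r,bs)\dd\alpha\ge J(1,b^2)$. If $|b-1|>1/4$, then $J(1,b^2)\gtrsim(1+b)^2$, and both claims follow. Otherwise, at each point of $T^c$ one of $r,bs$ is at least $3/2$ times the other, so $J(r,bs)\gtrsim r+s$ there.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-red}]
We use the notation of Lemma~\ref{lem-tensor}. Lemma~\ref{lem-H} gives \eqref{eq-trunc} and $E\lesssim\eps$. Put $Q=s\alpha$ and $S'=S\cap T$, and let $\gamma$ be the image of $P|_{S'}$ in $X\times Y$. The transport term of $\Ll(\gamma)$ is at most the integral in \eqref{eq-remove}.

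By the conditional Jensen inequality, $\D_\phi$ does not increase when both measures are pushed forward by the same map. Therefore
\begin{align*}
\D_\phi(\gamma_1\otimes\gamma_1|\mu\otimes\mu)&\le\phi(0)\big(1-P(S')^2\big)\lesssim P(S^c)+P(T^c),\\
\D_\phi(\gamma_2\otimes\gamma_2|\nu\otimes\nu)&\le\iint_{S'\times S'}\hat\phi(rr',ss')\dd\alpha\dd\alpha+\phi(0)\big(b^2-Q(S')^2\big)\\
&\lesssim E+b\,Q(T^c)+b\,P(S^c).
\end{align*}
In the last line we used $rr'\le4ss'$ on $T\times T$, and $Q(T\setminus S)\le2P(S^c)$. By Lemma~\ref{lem-tensor}, both right-hand sides are $\lesssim E+P(S^c)$. This proves \eqref{eq-remove}.

For \eqref{eq-coupling}, lift $\gamma$ with $r=s=1$. The choices $\theta=1$ and $\theta=0$ give $H_c(1,1)\le c\wedge2\phi(0)$.
\end{proof}

Our lower bounds must hold for every plan. They start from the following fact.

\begin{lemma}[Unmatched mass]\label{lem-cover}
Let $\Xx,\Yy$ have mass one, and let $\gamma$ be a finite positive measure on $X\times Y$. If Borel sets $X_0\subset X$ and $B\subset Y$ satisfy $\gamma(X_0\times B)\le\nu(B)/4$, then $\nu(B)\lesssim\Ll(\gamma)+\mu(X\setminus X_0)$.
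\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem-tensor} on $X$, with $r,s$ the densities of $\mu,\gamma_1$ with respect to $\mu+\gamma_1$. By Lemma~\ref{lem-H} we have $E\lesssim\Ll(\gamma)$, so $\gamma_1(X\setminus X_0)\le2\mu(X\setminus X_0)+C\Ll(\gamma)$. The same argument on $Y$ gives $\nu(B)\le2\gamma_2(B)+C\Ll(\gamma)$. Conclude with $\gamma_2(B)\le\nu(B)/4+\gamma_1(X\setminus X_0)$.
\end{proof}

\subsection{Splitting a set into small atoms}\label{sec-split}

All our extremal spaces come from one construction. Fix a Borel set $A\subset X$ of positive mass, a fraction $\theta\in(0,1]$, a small $\tau>0$ and a finite set of labels $\Sigma$. By separability there are finitely many disjoint Borel sets $C_i\subset A$, $i\in I$, of positive mass and diameter at most $\tau$, with $\mu(A\setminus\bigcup_iC_i)\le\tau$. Choose $x_i\in C_i$, put $m_i=\theta\mu(C_i)$, and set
\[
Y=X\sqcup(I\times\Sigma),\qquad
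\nu=\mu-\theta\mu|_{\bigcup_iC_i}+\sum_{i\in I,\,a\in\Sigma}\frac{m_i}{|\Sigma|}\delta_{(i,a)}.
\]
We call the points of $I\times\Sigma$ \emph{new}. Put $\bar y=x_i$ for $y=(i,a)$, and $\bar y=y$ for $y\in X$. The \emph{natural coupling} of $\mu$ and $\nu$ spreads $\theta\mu|_{C_i}$ uniformly over $\{i\}\times\Sigma$ and leaves the remaining mass in place. Under it, $d(x,\bar y)\le\tau$ almost everywhere. Once a metric on $Y$ is chosen, we restrict to the support of $\nu$.

One family of metrics is used twice. For $\sigma>0$, keep $d$ on $X$ and put
\begin{equation}\label{eq-inflate}
d_Y(y,y')=\max\{d(\bar y,\bar y'),\sigma\}\qquad\text{if $y\ne y'$ and $y$ or $y'$ is new}.
\end{equation}
This is a maximum of two pseudometrics, and it separates points. Each new point is at distance at least $\sigma$ from all other points. Hence $d_Y$ remains a metric if, for any collection of pairs of new points at distance $\sigma$, we raise the distance to $2\sigma$.

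For power costs we choose between two distances according to a random graph. The next lemma says that a fixed space cannot imitate this pattern. We write $[M]=\{1,\dots,M\}$.

\begin{lemma}\label{lem-graph}
Let $\lambda(t)=t^q$, $\kappa\in(0,\frac12]$ and $\tau>0$, and let $\Xx$ have mass one. Let $I$ be finite, let $m_i>0$, and let $(D_{ij})$, $(e_{ij})$ be real symmetric matrices with all $e_{ij}\ne0$. For all large $M$ there is a symmetric matrix $\xi\in\{0,1\}^{M\times M}$, with zero diagonal and $\sum_{a,b}\xi_{ab}\le2\kappa M^2$, that has the following property. Suppose that $\Yy$ has mass one and has atoms $(i,a)\in I\times[M]$ of mass $m_i/M$ with
\[
d_Y((i,a),(j,b))=D_{ij}+\xi_{ab}e_{ij}\qquad(a\ne b).
\]
Then
\[
\UGW(\Xx,\Yy)+\tau\gtrsim\min_{I'\subset I}\Big[\sum_{i\notin I'}m_i+\kappa\sum_{i,j\in I'}m_im_j|e_{ij}|^q\Big].
\]
\end{lemma}

\begin{proof}
\emph{The graph.} Draw the entries $\xi_{ab}$, $a<b$, independently with mean $\kappa$. For fixed $f,g\in\{0,1\}^M$, Hoeffding's inequality shows that $|\sum_{a\ne b}(\xi_{ab}-\kappa)f_ag_b|>2M^{3/2}$ with probability at most $2e^{-4M}$. There are $4^M$ pairs $(f,g)$, so some $\xi$ avoids all these events. By bilinearity the bound extends to $f,g\in[0,1]^M$. Since $1-\kappa\ge\kappa$, for both values $\iota\in\{0,1\}$ we get
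\begin{equation}\label{eq-disc}
\sum_{a\ne b,\ \xi_{ab}=\iota}f_ag_b\ge\kappa\Big(\sum_af_a\Big)\Big(\sum_bg_b\Big)-3M^{3/2}.
\end{equation}
Also $\sum\xi_{ab}\le2\kappa M^2$ when $M$ is large.

Choose disjoint Borel sets $X_1,\dots,X_N\subset X$ of diameter at most $\min|e_{ij}|/8$, whose union $X_0$ has mass at least $1-\tau$. Take $M$ so large that $3N^2M^{-1/2}\le\kappa/128$.

\emph{The unmatched mass.} Let $\gamma$ be any plan. Choose numbers $0\le f_{ina}\le\gamma(X_n\times\{(i,a)\})$, $n\in[N]$, with
\[
\sum_nf_{ina}=\min\big\{m_i/M,\ \gamma(X_0\times\{(i,a)\})\big\}.
\]
Put $f_{in}=\sum_af_{ina}$ and $I'=\{i:\sum_nf_{in}\ge m_i/8\}$. Let $B$ be the set of atoms $(i,a)$ with $\gamma(X_0\times\{(i,a)\})\le m_i/(4M)$. For $i\notin I'$, at least half of the atoms $(i,a)$ lie in $B$. By Lemma~\ref{lem-cover},
\[
\sum_{i\notin I'}m_i\le2\nu(B)\lesssim\Ll(\gamma)+\tau.
\]

\emph{The distortion.} Fix $i,j\in I'$ and $n,n'\in[N]$. On $X_n\times X_{n'}$ the function $d$ oscillates by at most $|e_{ij}|/4$. So for one value $\iota\in\{0,1\}$ we have $|d-D_{ij}-\iota e_{ij}|\ge|e_{ij}|/4$ on all of this set. Apply \eqref{eq-disc} with $f_a=Mf_{ina}/m_i$ and $g_b=Mf_{jn'b}/m_j$. The pairs indexed by $(i,n)$ and $(j,n')$ then contribute at least
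\[
(|e_{ij}|/4)^q\big(\kappa f_{in}f_{jn'}-3M^{-1/2}m_im_j\big)
\]
to $\iint\Gamma^q\dd\gamma\dd\gamma$. The sum over $n,n'$ is at least $(|e_{ij}|/4)^q\kappa m_im_j/128$. Summing over $i,j\in I'$ finishes the proof.
\end{proof}

\subsection{A three-point inequality}

The upper bounds rest on the following inequality, valid for all $z,z',z''\in\Omega$:
\begin{equation}\label{eq-three}
\Gamma(z,z')\le2d(x,x'')+\Gamma(z,z'')+\Gamma(z',z'').
\end{equation}
Indeed, replacing $z$ by $z''$ changes $d(x,x')$ by at most $d(x,x'')$. It changes $d_Y(y,y')$ by at most $d_Y(y,y'')\le d(x,x'')+\Gamma(z,z'')$.

\section{Proof of Theorem~\ref{thm-hk}}

Here $\lambda(t)\wedge1\asymp(t\wedge1)^2$.

\subsection{The upper bound}

Let $\alpha,\eps,P$ be as in Lemma~\ref{lem-red}, and set
\[
e(z)=\int(\Gamma(z,z'')\wedge1)^2\dd P(z''),\qquad S=\{z:\ v(x)\ge\eta,\ e(z)\le\eta/16\}.
\]
By \eqref{eq-trunc} and Markov's inequality, $P(S^c)\lesssim\eps/\eta+\mu\{v<\eta\}$.

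Let $z,z'\in S$ and $t=\Gamma(z,z')\wedge\frac\pi2$. Since $t/2<1$, inequality \eqref{eq-three} gives, for every $z''$,
\[
\big(t/2-d(x,x'')\big)_+\le(\Gamma(z,z'')\wedge1)+(\Gamma(z',z'')\wedge1).
\]
Taking norms in $L^2(P)$, we get $\|(t/2-d(x,\cdot))_+\|_{L^2(\mu)}\le\sqrt\eta/2$. Hence
\[
\sqrt\eta\le\sqrt{v(x)}\le\frac{\sqrt\eta}2+\Big(\frac\pi4-\frac t2\Big).
\]
So $\Gamma\le\frac\pi2-\sqrt\eta$ on $S\times S$. On this set,
\[
\lambda(\Gamma)=\log(1+\tan^2\Gamma)\le\frac{\sin^2\Gamma}{\sin^2\sqrt\eta}\lesssim\frac{(\Gamma\wedge1)^2}\eta.
\]
Now \eqref{eq-trunc} and \eqref{eq-remove} give $\UGW\lesssim\eps/\eta+\mu\{v<\eta\}$. Taking the infimum over $\alpha$ proves (i).

\subsection{The lower bound}

\begin{lemma}\label{lem-hk}
For every Borel set $A$ of positive mass and every $\theta\in(0,1]$, there is a space $\Yy$ of mass one with
\[
\CGW(\Xx,\Yy)\lesssim\theta\int_Av\dd\mu\qquad\text{and}\qquad\UGW(\Xx,\Yy)\gtrsim\theta\mu(A).
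\]
\end{lemma}

\begin{proof}
Use the construction of Section~\ref{sec-split} with $\tau\le\mu(A)/2$ and $\Sigma=[M]^2$. Call each set $\{(i,a,b):b\in[M]\}$ a class. Take the metric \eqref{eq-inflate} with $\sigma=\frac\pi4+\tau$, and raise the distance between distinct points of the same class to $2\sigma$.

Under the natural coupling, $\Gamma=0$ unless $y$ or $y'$ is new. The pairs with $y,y'$ in the same class have mass at most $1/M$. All other pairs satisfy $\Gamma\le(\frac\pi4-d(x,x'))_+ +2\tau$. By \eqref{eq-coupling},
\[
\CGW(\Xx,\Yy)\lesssim\theta\int_Av\dd\mu+\tau^2+\frac1M.
\]

Choose Borel sets $X_1,\dots,X_N$ of diameter at most $\tau$ whose union $X_0$ has mass at least $1-\tau$, and take $M\ge2N$. Let $\gamma$ be a plan with $\Ll(\gamma)<\infty$. For each $n$, each class contains at most one point $y$ with $\gamma(X_n\times\{y\})>0$. Indeed, two such points would give $\Gamma\ge2\sigma-\tau>\frac\pi2$, and so $\lambda(\Gamma)=\infty$, on a set of positive $\gamma\otimes\gamma$ measure. Thus the set $B$ of new points $y$ with $\gamma(X_0\times\{y\})=0$ contains at least half of each class, and $\nu(B)\ge\theta\mu(A)/4$. Lemma~\ref{lem-cover} gives $\theta\mu(A)\lesssim\Ll(\gamma)+\tau$.

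Since $v>0$, it remains to take $\tau$ small and then $M$ large.
\end{proof}

\emph{Proof of (ii).} Let $\Phi(\eps)$ be the infimum in the statement. By (i), $\omega_\Xx\lesssim\Phi$. For the converse, let $\eta$ be the smallest number of the form $2^{-j}$, $j\ge0$, with $\eta\,\mu\{v<\eta\}\ge\eps$. It exists because $v<1$ and $0<\eps\le1$. By minimality,
\[
\Phi(\eps)\le2\eps/\eta+\mu\{v<\eta/2\}\le4\eps/\eta.
\]
Apply Lemma~\ref{lem-hk} with $A=\{v<\eta\}$ and $\theta=\eps/(\eta\mu(A))$. It gives $\CGW\le C\eps$ and $\UGW\gtrsim\eps/\eta$, where $C\ge1$ depends only on $\phi$. So $\omega_\Xx(C\eps)\gtrsim\Phi(\eps)$. Replace $\eps$ by $\eps/C$ and use $\Phi(\eps/C)\ge\Phi(\eps)/C$.

\emph{Proof of (iii).} If $\inf v>0$, take $\eta=\inf v$ in (i) to get $K(\Xx)\lesssim1/\inf v$. For any $\eta>\inf v$, the open set $A=\{v<\eta\}$ has positive mass, and Lemma~\ref{lem-hk} gives $K(\Xx)\gtrsim1/\eta$. The last assertion follows from
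\[
(\tfrac\pi4-t)^2\mu(B(x,t))\le v(x)\le\mu(B(x,t))+(\tfrac\pi4-t)^2\qquad(0<t<\tfrac\pi4).
\]
This completes the proof of Theorem~\ref{thm-hk}. \qed

\section{Proof of Theorem~\ref{thm-pow}}

Fix $\ell\ge2$, and write $A_\eta=A_{\ell,\eta}$ and $W=W_\Xx(\ell)$. Set
\[
h_\eta=R_\eta\one_{A_\eta},\qquad
F_\eta(x)=\int\big(h_\eta(x)\wedge h_\eta(x')\big)^q\dd\mu(x'),\qquad
F^*=\sup_{\eta\text{ critical}}F_\eta,
\]
with $F^*=0$ if no level is critical. The functions $F_\eta$ increase with $\eta$. So $F^*$ is measurable, and monotone convergence gives
\begin{equation}\label{eq-WF}
W=\int(F^*\wedge1)\dd\mu.
\end{equation}

\subsection{The upper bound}

The main step shows that levels which are not critical contribute only a linear term.

\begin{lemma}\label{lem-levels}
For all $\eta\in[0,\ell^{-q}]$ and $x\in X$, one has $F_\eta(x)\lesssim F^*(x)+\ell^q\eta$.
\end{lemma}

\begin{proof}
Since $F_0=0$, assume $\eta>0$. Put $\eta_i=2^{-i}\eta$. Let $j\ge0$ be the first index for which $\eta_j$ is critical, with $j=\infty$ and $\eta_\infty=0$ if there is none.

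Let $i<j$, so that $\mu(A_{\eta_i})\le\eta_{i+1}$. Take $x\in A_{\eta_i}$ and put $t=R_{\eta_i}(x)\ge\ell$. Every $x'\in B(x,t-\ell)$ satisfies $B(x',\ell)\subset B(x,t)$, and so belongs to $A_{\eta_i}$. Hence $\mu(B(x,t-\ell))\le\eta_{i+1}$, which means $R_{\eta_{i+1}}(x)\ge t-\ell$. Since $h_{\eta_{i+1}}\ge R_{\eta_{i+1}}-\ell$, we obtain
\[
h_{\eta_i}\le h_{\eta_{i+1}}+2\ell\one_{A_{\eta_i}}.
\]
Summing over $i<j$ gives
\[
h_\eta\le h_{\eta_j}+u,\qquad u=2\ell\sum_{i<j}\one_{A_{\eta_i}}.
\]
This also holds for $j=\infty$, because $\mu$ has full support and so each point lies in finitely many sets $A_{\eta_i}$. By Minkowski's inequality, $\|u\|_{L^q(\mu)}\le2\ell\sum_i\eta_{i+1}^{1/q}\lesssim\ell\eta^{1/q}$.

We claim that for all $x,x'$,
\[
h_\eta(x)\wedge h_\eta(x')\le\big(h_{\eta_j}(x)\wedge h_{\eta_j}(x')\big)+u(x').
\]
If $x'\notin A_{\eta_j}$, this holds because $h_\eta(x')\le u(x')$. If $x'\in A_{\eta_j}$, then $x'$ lies in all the sets $A_{\eta_i}$ with $i<j$. So $u(x)\le u(x')$, and the claim holds again. Raise it to the power $q$ and integrate in $x'$.
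\end{proof}

\emph{Proof of (i).} Apply Lemma~\ref{lem-red} to a conic plan for $(\Xx',\Yy)$. Thus $\Gamma$ is computed with $d'$, while balls and $R_\eta$ still refer to $d$. Say that $z''$ is \emph{bad} for $z$ if $\Gamma(z,z'')>1$, and let $\beta(z)$ be the $P$-mass of the points that are bad for $z$. By \eqref{eq-trunc}, $\int\beta\dd P\lesssim\eps$. Set
\[
S=\{z:\ 2\beta(z)\le\ell^{-q},\ F^*(x)\le1\}.
\]
Markov's inequality and \eqref{eq-WF} give $P(S^c)\lesssim\ell^q\eps+W$.

Let $z,z'\in S$ with $\beta(z')\le\beta(z)$, and put $\eta=2\beta(z)$. For $t>R_\eta(x)$, the set of $z''$ with $d(x,x'')<t$ has mass larger than $\eta\ge\beta(z)+\beta(z')$. It therefore contains a point that is bad for neither $z$ nor $z'$. Inequality \eqref{eq-three}, for the metric $d'\le2d$, gives $\Gamma(z,z')\le4t+2$. The same argument applies around $x'$, so
\[
\Gamma(z,z')\le4\big(R_\eta(x)\wedge R_\eta(x')\big)+2.
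\]
If $\Gamma(z,z')>5\ell$, then both radii exceed $\ell$, and $\Gamma(z,z')\le5(h_\eta(x)\wedge h_\eta(x'))$. By Lemma~\ref{lem-levels}, for every $z\in S$,
\[
\int_{\{z'\in S:\ \beta(z')\le\beta(z)\}}\Gamma^q\one_{\{\Gamma>5\ell\}}\dd P(z')\le5^qF_{2\beta(z)}(x)\lesssim F^*(x)+\ell^q\beta(z).
\]
Where $\Gamma\le5\ell$, we have $\Gamma^q\le(5\ell)^q(\Gamma^q\wedge1)$. Using symmetry in $z,z'$, then \eqref{eq-trunc} and \eqref{eq-WF}, we get
\[
\iint_{S\times S}\Gamma^q\dd P\dd P\lesssim\ell^q\eps+\int_{\{F^*\le1\}}F^*\dd\mu\le\ell^q\eps+W.
\]
Now \eqref{eq-remove} proves (i).

\subsection{The lower bound}

\emph{Proof of (ii).} If $W=0$, take $\Xx'=\Yy=\Xx$. Otherwise choose a critical level $\eta$ with $w:=\int(F_\eta\wedge1)\dd\mu\ge W/2$. Write $A=A_\eta$, $m=\mu(A)$ and $g=R_\eta/3$, and set
\[
\kappa=\frac12\min\Big\{1,\frac1{\ell^qm}\Big\}.
\]
Since $F_\eta\ge\ell^qm$ on $A$, we have $m\min\{1,\ell^qm\}\le w\le m$. Criticality gives $\eta\le\min\{\ell^{-q},2m\}$. It follows that
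\begin{equation}\label{eq-budget}
m\eta+\kappa m^2\lesssim\ell^{-q}w.
\end{equation}

\emph{The deformation.} Put $\delta(x,x')=\min\{d(x,x'),\,g(x)+g(x')\}$. This is a pseudometric, because $g$ is nonnegative and $1$-Lipschitz. Let $d'=d+\delta$ and $\Xx'=(X,d',\mu)$.

\emph{The space $\Yy$.} Use the construction of Section~\ref{sec-split} with $\theta=1$, $\tau\le1$ and $\Sigma=[M]$. Take $M$ and $\xi$ from Lemma~\ref{lem-graph}, applied to $\Xx'$ with
\[
D_{ij}=d(x_i,x_j)+g(x_i)+g(x_j),\qquad e_{ij}=-\big(g(x_i)\wedge g(x_j)\big).
\]
Write $g_y=g(\bar y)$. Extend $\delta$ to $Y$ as follows. For distinct $y,y'$ that are not both in $X$, put
\[
\delta(y,y')=\begin{cases}
\max\{g_y,g_{y'}\}&\text{if $y=(i,a)$, $y'=(j,b)$ and $\xi_{ab}=1$},\\
g_y+g_{y'}&\text{otherwise}.
\end{cases}
\]
All pairs in $Y$ satisfy $|g_y-g_{y'}|\le\delta(y,y')\le g_y+g_{y'}$. We check that $\delta(y,y'')\le\delta(y,y')+\delta(y',y'')$ for distinct points.
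\begin{itemize}
\item If exactly one of $y,y'$ is new, the right side is at least $(g_y+g_{y'})+(g_{y''}-g_{y'})=g_y+g_{y''}$. The case where exactly one of $y',y''$ is new is symmetric.
\item If all three points are new, then $\delta(y,y')\ge g_y$ and $\delta(y',y'')\ge g_{y''}$.
\item In the remaining case all three points lie in $X$, where $\delta$ is a pseudometric.
\end{itemize}
Since $g>0$ on $A$, the formula $d_Y(y,y')=d(\bar y,\bar y')+\delta(y,y')$ defines a metric. It extends $d'$ and has the form required by Lemma~\ref{lem-graph}.

\emph{The conic cost.} Under the natural coupling, $\Gamma=0$ unless $y$ or $y'$ is new. Suppose that $y$ is new, so that $x\in A$. The pairs with $d(x,x')<R_\eta(x)$ have mass at most $m\eta$. The pairs of new points with $\xi_{ab}=1$ have mass at most $2\kappa m^2$.

For all other pairs, $d(x,x')\ge3g(x)\ge\ell>\tau$, so $y\ne y'$. As $g$ is $\frac13$-Lipschitz,
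\[
g(x)+g(x')\le2g(x)+\tfrac13d(x,x')\le d(x,x').
\]
Hence $d'(x,x')=d(x,x')+g(x)+g(x')$, and $\Gamma\le3\tau$. By \eqref{eq-coupling} and \eqref{eq-budget},
\[
\CGW(\Xx',\Yy)\lesssim\ell^{-q}w+\tau^q.
\]

\emph{The divergence.} For $x\in C_i$ we have $R_\eta(x_i)\ge R_\eta(x)-1\ge R_\eta(x)/2$. Lemma~\ref{lem-graph}, with $U=\bigcup_{i\in I'}C_i$, therefore gives
\[
\UGW(\Xx',\Yy)+\tau\gtrsim\inf_{U\subset A}G(U),\qquad
G(U)=\mu(A\setminus U)+\kappa\iint_{U\times U}\big(h_\eta(x)\wedge h_\eta(x')\big)^q\dd\mu\dd\mu.
\]
We show that $G(U)\ge w/8$ for every Borel set $U\subset A$.

If $\ell^qm>1$, compare $\mu(U)$ with $m/2$. This gives $G(U)\ge\min\{m/2,\kappa\ell^qm^2/4\}=m/8\ge w/8$.

If $\ell^qm\le1$, then $\kappa=1/2$. Put $T(t)=\mu\{h_\eta>t\}$, and let $t_0\in[0,\infty]$ be the least $t$ with $T(t)\le2\mu(A\setminus U)$. For $t<t_0$ we have $\mu(U\cap\{h_\eta>t\})\ge T(t)/2$. Bound $F_\eta\wedge1$ by $1$ on $\{h_\eta>t_0\}$ and by $F_\eta$ elsewhere. The layer-cake formula gives
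\[
w\le T(t_0)+\int_0^{t_0}qt^{q-1}T(t)^2\dd t
\le2\mu(A\setminus U)+4\iint_{U\times U}\big(h_\eta(x)\wedge h_\eta(x')\big)^q\dd\mu\dd\mu\le8G(U).
\]
Taking $\tau$ small enough proves (ii).

\emph{Proof of (iii).} For $\ell>\ell_\Xx$, part (i) gives $K(\Xx')\lesssim\ell^q$ for all deformations. For $2\le\ell<\ell_\Xx$, part (ii) gives a deformation with $K(\Xx')\gtrsim\ell^q$. If $\ell_\Xx=2$, the lower bound follows from $K(\Xx)\ge1$.

\emph{Proof of (iv).} Fix $x_0\in X$ and $t>0$, and put $A=B(x_0,t)$ and $m=\mu(A)$. Use Section~\ref{sec-split} with $\theta=1$, $\Sigma=[M]$, and the metric \eqref{eq-inflate} for $\sigma=2t$. All new points are then at mutual distance $2t$. Take $\xi$ from Lemma~\ref{lem-graph} with $\kappa=1/2$ and $D_{ij}=e_{ij}=2t$. Raise the distance between $(i,a)$ and $(j,b)$ to $4t$ when $\xi_{ab}=1$. The lemma gives
\[
\UGW(\Xx,\Yy)+\tau\gtrsim\inf_{0\le m'\le m}\big(m-m'+t^qm'^2\big)\gtrsim m\min\{1,t^qm\}.
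\]
Under the natural coupling, $\Gamma\le\tau$ when $y$ is new and $x'\notin B(x_0,3t)$. So $\CGW(\Xx,\Yy)\lesssim m\,\mu(B(x_0,3t))+\tau^q$. Letting $\tau\to0$ proves the first claim.

If $2\le\ell<\ell_\Xx$, some point $x$ has $\mu(B(x,\ell))\le\ell^{-q}$. Under the doubling assumption, the first claim then gives $K(\Xx)\gtrsim\ell^q/\Lambda$. Together with $K(\Xx)\ge1$ and (iii), this completes the proof of Theorem~\ref{thm-pow}. \qed

\subsection{Proof of Proposition~\ref{prop-def}}

Let $X_n=\{0,\dots,n\}^2$ with the $\ell^1$ metric, and write $|x|=x_1+x_2$. The order and the minimum $x\wedge x'$ are taken coordinatewise. Put $o=(0,0)$, $o'=(n,0)$ and
\[
\mu=\tfrac12\delta_{o'}+c_n\sum_{x\in X_n}2^{-|x|}\delta_x,
\]
where $c_n\in[\frac18,\frac12]$ makes the total mass one.

\emph{The critical scale.} Fix $\ell\ge2$ and let $j=\lfloor n/4\rfloor$. For large $n$, each of the $j+1$ points with $|x|=j$ satisfies $\mu(B(x,\ell))\le\eta:=(2\ell+1)^22^{\ell-j}$. Their total mass is at least $(j+1)2^{-j}/8$. For large $n$ this exceeds $\eta/2$, and $\eta\le\ell^{-q}$, so $\eta$ is critical. Hence $\ell_{\Xx_n}\to\infty$.

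\emph{The constant.} Let $\Yy$ be arbitrary. Take $\eps,P,\beta$ as in the proof of Theorem~\ref{thm-pow}(i), with $d'=d$. Put $S=\{\beta<1/16\}$, so that $P(S^c)\lesssim\eps$. Let $z,z'\in S$. Both $o$ and $o'$ have mass at least $1/8$. So above each of them there is a point of $\Omega$ that is bad for neither $z$ nor $z'$. In this space,
\[
d(x,x')=\max_{u\in\{o,o'\}}|d(x,u)-d(x',u)|,\qquad |x|+|x'|=d(x,x')+2|x\wedge x'|.
\]
The triangle inequality in $Y$ then gives
\[
d(x,x')-2\le d_Y(y,y')\le d(x,x')+2|x\wedge x'|+2.
\]
By \eqref{eq-three}, we also have $\Gamma(z,z')\le2$ if $x$ or $x'$ equals $o'$.

Suppose that $\Gamma(z,z')>2t+2$ for an integer $t\ge0$. Then $x,x'\ne o'$, $d_Y(y,y')>d(x,x')+2t+2$, and $|x\wedge x'|>t$. Choose $u\le x\wedge x'$ with $|u|=|x\wedge x'|-t$. Since $d(x,u)+d(u,x')=d(x,x')+2t$, every point above $u$ is bad for $z$ or for $z'$.

Let $U(z)$ be the set of $u\in X_n$ such that at least half of the $P$-mass above $u$ is bad for $z$. Then $\mu(U(z))\le2\beta(z)$, and the point $u$ just chosen lies in $U(z)\cup U(z')$. For every $u$,
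\[
\mu\{x'\ne o':\ x'\ge u,\ |x'|\ge|u|+t\}\le\mu(\{u\})\sum_{i\ge t}(i+1)2^{-i}\lesssim(t+1)2^{-t}\mu(\{u\}).
\]
Sum over $u\in U(z)$, integrate in $z$, and use symmetry. This gives
\[
(P\otimes P)\{(z,z')\in S\times S:\ \Gamma>2t+2\}\lesssim(t+1)2^{-t}\eps.
\]
Together with \eqref{eq-trunc}, this implies $\iint_{S\times S}\Gamma^q\dd P\dd P\lesssim\eps$. By \eqref{eq-remove}, $K(\Xx_n)\lesssim1$. \qed

\section{Proofs for Section~\ref{sec-ex}}\label{app-ex}

\begin{proof}[Proof of Corollary~\ref{cor-holder}]
(i) One direction is \eqref{eq-svp}. The other follows from part (i) of the two theorems, since $\mu\{v<\eta\}\to0$ as $\eta\to0$ and \eqref{eq-W0} holds. If $X$ is compact, then $\inf v>0$, and no level is critical at scales larger than the diameter.

(ii) A covering ball that contains $x$ lies inside $B(x,1/2)$. Hence $\mu\{x:\mu(B(x,1/2))\le\eta\}\le n\eta$. This gives $\mu\{v<\eta\}\lesssim n\eta$ and $W_\Xx(\ell)\le n\ell^{-q}$. Set $q=2$ for the HK cost. For both types of cost we obtain $\UGW\lesssim\CGW/\eta+n\eta$ for all $0<\eta\le2^{-q}$. Optimizing in $\eta$ gives the bound.

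For sharpness, let $\eta\le\min\{1/n,2^{-q}\}$. Take $n$ points at mutual distance $\ell=\eta^{-1/q}$, and give mass $\eta$ to $n-1$ of them. For a power cost, $\eta$ is critical and $W_\Xx(\ell)\asymp n\eta$, so Theorem~\ref{thm-pow}(ii) applies. For the HK cost, use Lemma~\ref{lem-hk} with $\theta=1$ on these $n-1$ points. In both cases we get a pair of finite spaces, the first with $n$ points, such that $\UGW\gtrsim n\eta$ and $\CGW\lesssim n\eta^2$. The choice $\eta=1/n$, for large $n$, gives the last assertion.

(iii) Let $\zeta=\max\{p,2p-q\}$, so that $\vartheta=\zeta/(\zeta+q)$. Put $t_0=3^{1/p}$. By Markov's inequality, $\mu(B(x_0,t_0))>1/2$. Hence $R_\eta(x)\le d(x_0,x)+t_0$ for $\eta\le1/2$, and $\mu\{R_\eta\ge t\}\le(2/t)^p$ for $t\ge2t_0$. For $\ell\ge2t_0$ this gives $W_\Xx(\ell)\le(2/\ell)^p$. If $p>q$, it also gives
\[
W_\Xx(\ell)\le\int_0^\infty qt^{q-1}\Big(\frac2{\max\{t,\ell\}}\Big)^{2p}\dd t\lesssim_p\ell^{q-2p}.
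\]
So $\UGW\lesssim_p\ell^q\CGW+\ell^{-\zeta}$ for all $\ell\ge2t_0$. Optimizing in $\ell$ gives the bound.

For sharpness, let $\ell$ be large. Take $x_0$ and $n$ other points, all at mutual distance $\ell$. Spread the mass $m=(2\ell)^{-p}$ evenly over the $n$ points, with $n$ so large that $m/n\le\ell^{-q}$, and put the remaining mass at $x_0$. Every deformation of this space satisfies the moment condition. The level $m/n$ is critical, so $W_\Xx(\ell)\ge m\min\{1,\ell^qm\}$, and therefore $W_\Xx(\ell)\asymp_p\ell^{-\zeta}$. Theorem~\ref{thm-pow}(ii) gives pairs with $\UGW\gtrsim_p\ell^{-\zeta}$ and $\CGW\lesssim_p\ell^{-\zeta-q}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-eucl}]
(i) On the cube, $\mu(B(x,t))\asymp_n\min\{1,t/D\}^n$. So $v\asymp_nD^{-n}$, and the measure is doubling. If all balls of radius $\ell$ have mass larger than $\ell^{-q}$, no level is critical. If they all have mass at most $\ell^{-q}$, the level $\ell^{-q}$ is critical. Hence $\ell_\Xx\asymp_nD^{n/(n+q)}$. Apply Theorems~\ref{thm-hk}(iii) and~\ref{thm-pow}(iv).

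(ii) A bounded support is compact. An unbounded support contains the centres of infinitely many disjoint unit balls, so $\inf v=0$.

(iii) Let $a<1$ and fix $t>0$. As $|x|\to\infty$, we have $\mu(B(x,t))\to0$ and $\mu(B(x,t))/\mu(B(x,3t))\to3^{-n}$. Theorem~\ref{thm-pow}(iv) gives $K(\Xx)\gtrsim3^{-n}t^q$ for every $t$.

Let $a>1$. Take $\ell\ge3$ with $\ell^{-q}<\mu(B(0,1))$, and let $\eta\le\ell^{-q}$. If the closed set $A_{\ell,\eta}$ is not empty, let $x$ be a point of it with least norm $R$. The ball $B(x,\ell)$ cannot contain $B(0,1)$, so $R>\ell-1$. This ball contains a unit ball on which the norm is at most $R-1$. Hence
\[
\eta\gtrsim_{n,a}e^{-(R-1)^a},\qquad\text{while}\qquad\mu(A_{\ell,\eta})\le\mu\{|x'|\ge R\}\lesssim_{n,a}R^ne^{-R^a}.
\]
The quantity $R^ne^{(R-1)^a-R^a}$ tends to zero as $R\to\infty$. So no level is critical when $\ell$ is large, and $K(\Xx)<\infty$ by Theorem~\ref{thm-pow}(iii).
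\end{proof}

\end{document}
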